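\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}

\title{Efficient estimation of integral functionals of the invariant density for periodic diffusions with bounded measurable drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory $(X_t:0\le t\le T)$ of the stochastic differential equation
\[
dX_t=b(X_t)dt+dW_t
\]
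in $\R^d$, $d\ge3$, is observed continuously. The unknown periodic vector field $b$ is only assumed to be measurable and bounded by a known constant. It is shown that a functional $\int\Phi(x,\mu_b(x))dx$ of the invariant density can be estimated at rate $T^{-1/2}$, uniformly in $b$ and with an efficient Gaussian limit, whenever $\Phi$ has H\"older smoothness $\gamma>d/2$. The Shannon entropy, for instance, is covered in every dimension, with no smoothness or reversibility assumption on the drift. For drifts of smoothness $s\ge0$ and any $\gamma>1$ the rate $T^{-1/2}+T^{-\gamma(s+1)/(2s+d)}$ is obtained, and for a suitable $\Phi$ it is minimax optimal up to logarithmic factors. In contrast, the non-local functional $\int\mu_b(x)\mu_b(x+e)dx$, with $e$ a half period, cannot be estimated at rate $T^{-1/2}$ if $d>4s+8$. The main tool is a multiscale construction of nearly unbiased estimators for singular polynomials in the drift from a few short pieces of the path.
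\end{abstract}

\tableofcontents

\section{Introduction}

Let $W$ be a standard Brownian motion in $\R^d$, let $b$ be a bounded, measurable and $\Z^d$-periodic vector field, and suppose that the solution of
\begin{equation}\label{sde}
dX_t=b(X_t)dt+dW_t,\qquad X_0=x_0,
\end{equation}
is recorded on the time interval $[0,T]$. Taken modulo $\Z^d$ the process is ergodic, with an invariant density $\mu_b$ on the torus $\T^d$. The field $b$ is unknown, and we wish to make inference on
\begin{equation}\label{Psi}
\Psi(b)=\int_{\T^d}\Phi(x,\mu_b(x))\,dx
\end{equation}
for a given function $\Phi$. The main examples are the entropy $-\int\mu_b\log\mu_b$, the power integrals that determine the R\'enyi entropies, and the Kullback--Leibler and squared Hellinger distances to a smooth positive reference density.

Functionals that are linear in $\mu_b$ can be estimated by time averages, whose limit theory is well developed \cite{K04,vdVvZ05,RS10,D22}. Rates for estimating $\mu_b$ itself are given in \cite{DR07,S18}. Nickl and Ray \cite{NR20} treat the model \eqref{sde} without assuming reversibility. For $d\le3$ and sufficiently smooth $b$ they prove efficient functional limit theorems for Bayesian estimators of $\mu_b$, and they explain the good behaviour of these estimators by the fact that the map $b\mapsto\mu_b$ gains one derivative. The closest results we know for nonlinear functionals are those of Giordano and Ray \cite{GR25}. They obtain efficient inference for the entropy and for power integrals in any dimension, provided that $b$ is a gradient field with more than $d/2$ derivatives (more for their concrete priors).

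There are good reasons to expect that some smoothness, growing with $d$, is necessary. Given $N$ independent observations from a density of smoothness $\alpha$, smooth functionals of the form \eqref{Psi} can be estimated at rate $N^{-1/2}$ if $\alpha\ge d/4$. Below this threshold even the integrated square cannot be estimated faster than $N^{-4\alpha/(4\alpha+d)}$; see \cite{BR88,BM95,L96,KP96} for this theory. A bounded drift only gives $\alpha=1$. Moreover, for smooth gradient drifts the diffusion model is locally asymptotically equivalent to a Gaussian white noise model \cite{DR07}, in which quadratic functionals meet a barrier of the same kind.

We show that for the functionals \eqref{Psi} this expectation is wrong. Let $d\ge3$. If $\Phi$ has H\"older smoothness $\gamma>d/2$, then $\Psi(b)$ can be estimated efficiently at rate $T^{-1/2}$, uniformly over \emph{all} periodic measurable $b$ with $\|b\|_\infty\le B$ (Theorem \ref{main} and Corollary \ref{clt}). For drifts of smoothness $s\ge0$ the condition becomes $\gamma>(2s+d)/(2s+2)$, and this threshold cannot be lowered (Theorem \ref{lower}). The expected barrier does exist for functionals that are not local: if $e$ is a half period, then $\int\mu_b(x)\mu_b(x+e)dx$ cannot be estimated faster than $T^{-4/d}$ over bounded drifts (Theorem \ref{nonlocal}), although $\int\mu_b^2$ can be estimated at rate $T^{-1/2}$.

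The mechanism is as follows. We plug a kernel estimator with a large bandwidth $r$ into (a polynomial approximation of) the functional. The resulting bias can be far larger than $T^{-1/2}$. A local form of the smoothing property in \cite{NR20} expresses this bias as a spatial average of polynomials in the rescaled drifts $rb(x+r\,\cdot)$. The trajectory consists of about $T/r^2$ pieces of spatial extent $r$, and each of them carries a little information about the drift around it, at all finer scales simultaneously. We prove that these pieces determine the bias with accuracy $r/\sqrt T$, up to logarithms. The bias can therefore be removed at no asymptotic cost, including the contributions of scales at which neither $b$ nor $\mu_b$ can be estimated.

Three difficulties arise. First, the places at which the path samples the drift depend on the drift, and there is no uniformly $L^2$-consistent preliminary estimator of $b$ about which to expand. Second, the polynomials have singular kernels, which must be resolved down to a very small scale while the variance grows only logarithmically. Third, some local polynomials cannot be estimated from a single piece of path at all (Remark \ref{benes}). Theorem \ref{local} overcomes these difficulties. Its estimators are weighted sums of products of L\'evy--Ciesielski coefficients of several paths, and the order in which the paths visit the arguments of a kernel is adapted to their geometry.

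Removing bias order by order is an established principle, see \cite{INK86,RLTV08,KZ21}, and so is the reduction of \eqref{Psi} to monomials by a Taylor expansion \cite{BM95,KP96}. We also use the method of mixtures for martingales \cite{dlPKL04} and, for one lower bound, the moment matching technique of \cite{LNS99,CL11}. The new ingredient is the construction in Section \ref{sec:local} and its use for estimating the smoothing bias.

\section{Main results}

\subsection{Notation and basic properties of the model}

Throughout, $d\ge3$. Functions on $\T^d=\R^d/\Z^d$ are identified with their periodic extensions. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\BB(L)$ for the centred ball of radius $L$ in $\R^d$. The $N(0,tI_d)$ density is $G_t$. We fix a smooth radial probability density $\varphi$ supported in $\BB(1)$ and put $\varphi_r=r^{-d}\varphi(\cdot/r)$. The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim,\simeq$ hide such constants. They never depend on $T$, $x_0$ or the particular drift in the class considered, and $T$ is always large enough.

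For $B>0$, let $\Sigma_0(B)$ be the set of Borel maps $b:\T^d\to\R^d$ with $\|b\|_\infty\le B$. For $s>0$ let $\Sigma_s(B)$ be the subset on which also $\|b\|_{B^s_{\infty\infty}}\le B$, where $B^s_{\infty\infty}$ is the H\"older--Zygmund space. We write $\Phi\in C^\gamma$ if $\Phi:\T^d\times(0,\infty)\to\R$ has $\lceil\gamma\rceil-1$ continuous derivatives, the highest of which are H\"older continuous with exponent $\gamma+1-\lceil\gamma\rceil$ on compact sets.

By Girsanov's theorem \eqref{sde} has a unique weak solution, with law $P_b$ and generator $L_b=\frac12\Delta+b\cdot\nabla$. The following standard facts hold uniformly over $b\in\Sigma_s(B)$, $s\ge0$; see Section \ref{app}. The invariant density satisfies $\frac12\Delta\mu_b=\dv(b\mu_b)$ in the sense of distributions. It takes values in a compact interval $I=I(d,B)\subset(0,\infty)$, and $\|\mu_b\|_{B^{s+1}_{\infty\infty}}\lesssim1$. In particular it is $1/2$-H\"older. The transition densities on $\T^d$ obey
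\begin{equation}\label{heat}
p_t(x,y)\lesssim t^{-d/2}e^{-c\,\mathrm{dist}(x,y)^2/t}\quad(t\le1),\qquad |p_t(x,y)-\mu_b(y)|\lesssim e^{-ct}\quad(t\ge1).
\end{equation}
Hence the stationary process satisfies, for $f\in L^2(\T^d)$,
\begin{equation}\label{var}
|\mathrm{Cov}(f(X_0),f(X_t))|\lesssim e^{-ct}\|f\|_2^2,\qquad \Var\int_0^tf(X_u)du\lesssim t\|f\|_2^2 .
\end{equation}
For bounded $f$ put $\bar f=f-\int f\mu_b$. The Poisson equation $L_bw_f=-\bar f$ has a solution with $\|w_f\|_\infty+\|\nabla w_f\|_\infty\lesssim\|f\|_\infty$, and
\begin{equation}\label{poisson}
\int_t^{t'}\bar f(X_u)du=\int_t^{t'}\nabla w_f(X_u)\cdot dW_u+w_f(X_t)-w_f(X_{t'}).
\end{equation}

\subsection{Efficient estimation of integral functionals}

Writing $\Phi=\Phi(x,v)$, define
\[
g_b(x)=\partial_v\Phi(x,\mu_b(x)),\qquad \sigma_b^2=\int_{\T^d}|\nabla w_{g_b}|^2\mu_b=\int_{\T^d}|\nabla L_b^{-1}\bar g_b|^2\mu_b .
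\]

\begin{theorem}\label{main}
Let $d\ge3$, $s\ge0$, $B>0$, $\gamma>1$ and $\Phi\in C^\gamma$. There are $c>0$ and estimators $\hat\Psi_T$, computed from $(X_t:0\le t\le T)$ and $d,s,B,\gamma,\Phi$, such that
\[
\sup_{b\in\Sigma_s(B)}E_b\Big|\hat\Psi_T-\Psi(b)-\frac1T\int_0^T\bar g_b(X_t)dt\Big|\lesssim T^{-\frac12-c}+T^{-\frac{\gamma(s+1)}{2s+d}}.
\]
In particular, $\sup_{b\in\Sigma_s(B)}E_b|\hat\Psi_T-\Psi(b)|\lesssim T^{-1/2}+T^{-\gamma(s+1)/(2s+d)}$.
\end{theorem}

\begin{corollary}\label{clt}
Suppose in addition that $\gamma>(2s+d)/(2s+2)$; for $s=0$ this reads $\gamma>d/2$. Then, with $d_{BL}$ the bounded Lipschitz metric,
\[
\sup_{b\in\Sigma_s(B)}d_{BL}\Big(\mathcal L_b\big(\sqrt T(\hat\Psi_T-\Psi(b))\big),\,N(0,\sigma_b^2)\Big)\to0\quad\text{as }T\to\infty.
\]
At every $b\in\Sigma_s(B')$, $B'<B$, the variance $\sigma_b^2$ is the semiparametric information bound. Moreover, there are estimators $\hat\sigma_T$ with $\hat\sigma_T-\sigma_b\to0$ in $P_b$-probability, uniformly over $\Sigma_s(B)$.
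\end{corollary}

Thus the usual Gaussian confidence intervals have asymptotically exact coverage, uniformly on sets where $\sigma_b$ is bounded away from zero. In the examples after \eqref{Psi} the function $\Phi$ is infinitely differentiable on $\T^d\times(0,\infty)$, so the corollary applies with $s=0$ for every $d\ge3$.

\begin{remark}[Scope]
For $d\le2$ one can append independent Brownian coordinates and apply the results with $d=3$. The constants depend on $d$, and we have not tried to make them small or to make the estimator cheap to compute. At the boundary $\gamma=(2s+d)/(2s+2)$ we obtain the rate $T^{-1/2}$ but no limit distribution.
\end{remark}

\subsection{Lower bounds}\label{sec:lowres}

The second term in Theorem \ref{main} is necessary up to a logarithmic factor. In the next two theorems the infimum is over all estimators based on $(X_t:0\le t\le T)$.

\begin{theorem}\label{lower}
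Let $d\ge3$, $s\ge0$, $B>0$, $\gamma>1$ and $\Phi(x,v)=(v-1)_+^\gamma$, so that $\Phi\in C^\gamma$. Then for some $C$,
\[
\inf_{\tilde\Psi_T}\sup_{b\in\Sigma_s(B)}E_b|\tilde\Psi_T-\Psi(b)|\gtrsim T^{-1/2}+(\log T)^{-C}\,T^{-\frac{\gamma(s+1)}{2s+d}}.
\]
\end{theorem}

Nor does Theorem \ref{main} extend to all smooth functionals on $L^2(\T^d)$, even quadratic ones.

\begin{theorem}\label{nonlocal}
Let $d\ge3$, $s\ge0$, $B>0$ and $e=(1/2,0,\dots,0)$. Then
\[
\inf_{\tilde\Psi_T}\sup_{b\in\Sigma_s(B)}E_b\Big|\tilde\Psi_T-\int_{\T^d}\mu_b(x)\mu_b(x+e)dx\Big|\gtrsim T^{-\frac{4(s+1)}{4s+d}}.
\]
In particular, the rate $T^{-1/2}$ is not attainable if $d>4s+8$.
\end{theorem}

\subsection{Nearly unbiased estimation of polynomials in the drift}

Theorem \ref{main} rests on a result about a small, not necessarily periodic, drift $h:\R^d\to\R^d$. For $z=(z_1,\dots,z_n)\in(\R^d)^n$, let $P^z_h$ be the law of $n$ independent solutions $\omega_1,\dots,\omega_n$ of \eqref{sde} with drift $h$ and $\omega_i(0)=z_i$. A \emph{kernel of degree $m$} is a map $k:(\R^d)^m\to(\R^d)^{\otimes m}$. It defines the polynomial
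\[
k[h]=\int\langle k(y),h(y_1)\otimes\dots\otimes h(y_m)\rangle\,dy .
\]
We measure its size by
\begin{equation}\label{rho}
\|k\|_z^2=\int\frac{|k(y)|^2}{\rho_m(y)}dy,\qquad \rho_m(y)=\prod_{l=1}^m\Big(\sum_{i=1}^n|y_l-z_i|^{2-d}+\sum_{j<l}|y_l-y_j|^{2-d}\Big).
\end{equation}
Up to constants, $\rho_m$ is the expected $m$-point occupation density of $n$ Brownian paths. It is large where arguments are close together, which allows $k$ to be singular there.

Let $\eps>0$ be small and $\Lambda=\log(1/\eps)$. We call a $C^1$ kernel \emph{$A$-admissible} if
\[
\operatorname{supp}k\subset\BB(\Lambda^A)^m,\qquad\|k\|_z\le\Lambda^A,\qquad\|\nabla k\|_{L^1}\le\eps^{-A}.
\]

\begin{theorem}\label{local}
Let $d\ge3$, $n\in\mathbb N$ and $A\ge1$. There are $C,\eps_0>0$, depending only on $d,n,A$, with the following property. Let $\eps\le\eps_0$, $z\in\BB(\Lambda^A)^n$, and let $k_1,\dots,k_n$ be $A$-admissible kernels of degrees $1,\dots,n$. Then there is a function $F$ of the $n$ paths on $[0,\Lambda^C]$, with $|F|\le\eps^{-C}$ and depending measurably on $(z,k_1,\dots,k_n)$, such that for every Borel field $h$ with $\|h\|_\infty\le\eps$,
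\[
\Big|E_h^zF-\sum_{m=1}^nk_m[h]\Big|\le\Lambda^C\eps^{n+1},\qquad E^z_hF^2\le\Lambda^C .
\]
\end{theorem}

\begin{remark}[Why several paths are needed]\label{benes}
Start a path at the origin and let $|v|=\eps$. The equal mixture of the laws with constant drifts $v$ and $-v$ is the law with drift $y\mapsto v\tanh(v\cdot y)$, an identity familiar from the Bene\v s filter \cite{B81}. The polynomial $|\int\varphi h|^2$ equals $\eps^2$ for the first two drifts and $0$ for the third. So no function of a single path estimates it with bias $o(\eps^2)$.
\end{remark}

\section{Proofs of the upper bounds}

In this section we take Theorem \ref{local} for granted. We also use that $\rho_m$ changes by at most a constant factor when its arguments are permuted (Lemma \ref{weights}). Put
\begin{equation}\label{tuning}
n=2d,\qquad 1/r=\lceil T^{1/(4d)}\rceil,\qquad\eps=Br,\qquad\mu=\mu_b,\qquad\mu_r=\varphi_r*\mu .
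\end{equation}

Consider a bounded number of stretches of the path, each preceded by an unused gap of length at least $\sqrt T$. By \eqref{heat}, their joint law modulo integer translations is within $O(e^{-c\sqrt T})$, in total variation, of the law of independent stationary stretches. All statistics below are bounded by a power of $T$. We may and will therefore treat such stretches as independent and stationary.

\subsection{A local mean value formula}

\begin{lemma}\label{mean}
There is a vector field $\Gamma$, supported in $\BB(1)$, smooth away from $0$ and with $|\Gamma(y)|\lesssim|y|^{1-d}$, such that for every $x$ the functions $h(y)=rb(x+ry)$ and $\nu(y)=\mu(x+ry)$ satisfy
\begin{equation}\label{mv}
\nu(y_0)=(\varphi*\nu)(y_0)+\int\Gamma(y_0-y)\cdot h(y)\,\nu(y)\,dy,\qquad y_0\in\R^d .
\end{equation}
In particular $\|\mu-\mu_r\|_\infty\lesssim r$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the multiple of $|y|^{2-d}$ with $\frac12\Delta\mathcal E=\delta_0$, and put $\chi=\mathcal E-\varphi*\mathcal E$. The mean value property of harmonic functions shows that $\chi=0$ outside $\BB(1)$, and $\frac12\Delta\chi=\delta_0-\varphi$. Convolving the equation $\frac12\Delta\nu=\dv(h\nu)$ with $\chi$ gives \eqref{mv} with $\Gamma=\nabla\chi$. It holds everywhere because both sides are continuous. Finally $(\varphi*\nu)(y)=\mu_r(x+ry)$.
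\end{proof}

\subsection{Estimating the smoothing bias}

\begin{proposition}\label{bias}
Fix an integer $p\ge n$. Let $a$ be a known Borel function on $\T^d$ with $|a|\le1$. From a stationary trajectory of length $T_1\simeq T$ one can compute a statistic $\hat\Delta_p(a)$, bounded by $T^C$, such that uniformly in $a$ and $b\in\Sigma_0(B)$,
\[
E_b\Big|\hat\Delta_p(a)-\int_{\T^d}a\,(\mu^p-\mu_r^p)\Big|^2\le(\log T)^C\,\frac{r^2}T .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the bias as a polynomial.} Partition $\T^d$ into cubes $Q=x_Q+r[0,1)^d$. Let $h_Q,\nu_Q$ be as in Lemma \ref{mean} with $x=x_Q$, so that $\|h_Q\|_\infty\le\eps$. Let $\Gamma_0$ be $\Gamma$ multiplied by a smooth cutoff at scale $\eps^n$ that vanishes on $\BB(\eps^n)$ and equals one outside $\BB(2\eps^n)$. Then
\begin{equation}\label{Gamma}
\|\Gamma-\Gamma_0\|_{L^1}\lesssim\eps^n,\qquad\int|\Gamma_0(y)|^2|y|^{d-2}dy\lesssim\Lambda .
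\end{equation}
For $j\ge0$ define
\[
R_j(y_0,z_0;h)=\int\varphi(y_j-z_0)\prod_{l=1}^j\Gamma_0(y_{l-1}-y_l)\cdot h(y_l)\;dy_1\cdots dy_j .
\]
For $h=h_Q$ this is $O(\eps^j)$, and it vanishes if $|y_0-z_0|>j+1$. Iterating \eqref{mv} gives
\[
\nu_Q(y_0)=\sum_{j=0}^n\int R_j(y_0,z_0;h_Q)\nu_Q(z_0)dz_0+O(\eps^{n+1}),
\]
where the term $j=0$ is $\varphi*\nu_Q$. We raise this to the power $p$ and discard terms of degree above $n$ in $h_Q$. With $L_0=n+1+\sqrt d$ we obtain
\begin{equation}\label{biaspoly}
\int a(\mu^p-\mu_r^p)=\sum_Qr^d\int_{\BB(L_0)^p}\sum_{m=1}^nk_m^{Q,z}[h_Q]\prod_{i=1}^p\nu_Q(z_i)\,dz+O(\eps^{n+1}),
\end{equation}
where
\[
k_m^{Q,z}[h]=\sum_{j_1+\dots+j_p=m}\int_{[0,1)^d}a(x_Q+ry_0)\prod_{i=1}^pR_{j_i}(y_0,z_i;h)\,dy_0 .
\]

\emph{Step 2: admissibility.} We use the starting points $z_1,\dots,z_n$ in \eqref{rho}. The kernel $k_m^{Q,z}$ is a sum of boundedly many kernels of the form $k(y)=\int_{[0,1)^d}\tilde k(y_0,y)dy_0$, with
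\[
|\tilde k(y_0,y)|\lesssim\prod_{l=1}^m|\Gamma_0(y_{l'}-y_l)|,\qquad l'\in\{0,l-1\}.
\]
Consider $\rho_{m+1}$ at the points $y_0,y_1,\dots,y_m$. Listing $y_0$ first shows that $\rho_{m+1}\gtrsim\prod_l|y_l-y_{l'}|^{2-d}$. Listing it last shows that $\int_{[0,1)^d}\rho_{m+1}dy_0\lesssim\rho_m(y)$. By the Cauchy--Schwarz inequality in $y_0$ and \eqref{Gamma},
\[
\|k\|_z^2\lesssim\int_{[0,1)^d}\int\frac{|\tilde k|^2}{\rho_{m+1}}\,dy\,dy_0\lesssim\Lambda^m .
\]
The kernel is smooth in $y$, has bounded support, and has derivatives bounded by a power of $1/\eps$. So it is $A$-admissible for a fixed $A$. Let $F_{Q,z}$ be the function that Theorem \ref{local} provides for $k_1^{Q,z},\dots,k_n^{Q,z}$. It uses paths of duration $\Lambda^C$.

\emph{Step 3: the statistic.} A \emph{window} is a piece $\Xi=(X_{t+u}:0\le u\le\lambda)$ of the path, where $\lambda=r^2\Lambda^C\le1$. We say it is close to $Q$ if, after an integer translation, it starts within distance $rL_0$ of $x_Q$. In that case $\omega(u)=(X_{t+r^2u}-x_Q)/r$ is, given its starting point, a diffusion with drift $h_Q$. The starting point has (sub-probability) density $r^d\nu_Q$ on $\BB(L_0)$. For $p$ windows, with rescalings $\omega_i$ and $z_i=\omega_i(0)$ relative to $Q$, put
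\[
U(\Xi_1,\dots,\Xi_p)=r^{d(1-p)}\sum_QF_{Q,z}(\omega_1,\dots,\omega_n)\,1\{\Xi_1,\dots,\Xi_p\text{ are close to }Q\}.
\]
If the windows are independent and stationary, then Theorem \ref{local} and \eqref{biaspoly} give
\begin{equation}\label{EU}
\Big|EU-\int a(\mu^p-\mu_r^p)\Big|\le\Lambda^Cr^{n+1}\le\Lambda^Cr\,T^{-1/2}.
\end{equation}
Choose $p$ stretches of the trajectory, separated by gaps of order $T$, each consisting of $N\simeq T/\lambda$ consecutive windows. Let $\mathbb P_i$ be the empirical distribution of the windows in stretch $i$, and set
\[
\hat\Delta_p(a)=(\mathbb P_1\otimes\dots\otimes\mathbb P_p)U .
\]

\emph{Step 4: the variance.} Let $\mathbb P$ be the stationary law of a window. For a square integrable function $f$ of a window, let $f^\circ$ be its conditional expectation given the starting point. Along consecutive windows $f-f^\circ$ is a martingale difference sequence, and \eqref{var} applies to $f^\circ$. Hence
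\begin{equation}\label{winvar}
E|(\mathbb P_i-\mathbb P)f|^2\lesssim T^{-1}\big(\lambda\,\mathbb Pf^2+\mathbb P(f^\circ)^2\big)\lesssim T^{-1}\mathbb Pf^2 .
\end{equation}
For $S\subset\{1,\dots,p\}$ put $U_S=E[U\,|\,\Xi_i,i\in S]$. Then
\[
\hat\Delta_p(a)-EU=\sum_{S\ne\emptyset}\Big(\bigotimes_{i\in S}(\mathbb P_i-\mathbb P)\Big)U_S .
\]
A window is close to boundedly many cubes, and to a given cube with probability $O(r^d)$. For $|S|=j\ge1$ the Cauchy--Schwarz inequality and the second moment bound in Theorem \ref{local} therefore give
\[
EU_S^2\le\Lambda^C\,r^{-d}\,r^{2d(1-p)}\,r^{d(p-j)}\,r^{dp}=\Lambda^Cr^{-d(j-1)} .
\]
If $j\ge2$, we apply \eqref{winvar} successively in the $j$ independent stretches. The corresponding term has second moment at most $\Lambda^CT^{-1}(Tr^d)^{-(j-1)}\le\Lambda^Cr^2/T$, by \eqref{tuning}. If $j=1$, we use that $|E^z_{h_Q}F_{Q,z}|\le\Lambda^Cr$, since the polynomial in \eqref{biaspoly} has no constant term. Thus $|U_S^\circ|\le\Lambda^Cr$, and the first inequality in \eqref{winvar} again gives $\Lambda^Cr^2/T$. Together with \eqref{EU} this proves the proposition.
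\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $T_1=\lfloor T/2-\sqrt T\rfloor$, $J_1=[T/2-T_1,T/2]$ and $J_2=[T-T_1,T]$. From the data on $J_1$, Lemma \ref{pilot} provides an $I$-valued estimator $\tilde\mu$ such that, for every $q>0$,
\begin{equation}\label{pilotrate}
\sup_xE_b|\tilde\mu(x)-\mu(x)|^q\lesssim T^{-q(s+1)/(2s+d)} .
\end{equation}
Take the Taylor polynomial of degree $\lceil\gamma\rceil-1$ of $v\mapsto v^{-n}\Phi(x,v)$ at $\tilde\mu(x)$, and multiply it by $v^n$. The result is a polynomial
\[
\Pi_x(v)=\sum_{p=n}^{n+\lceil\gamma\rceil-1}a_p(x)v^p
\]
with uniformly bounded coefficients, containing only powers to which Proposition \ref{bias} applies. For $v\in I$,
\begin{equation}\label{taylor}
|\Pi_x(v)-\Phi(x,v)|\lesssim|v-\tilde\mu(x)|^\gamma,\qquad|\Pi_x'(v)-\partial_v\Phi(x,v)|\lesssim|v-\tilde\mu(x)|^{\gamma-1}.
\end{equation}
Let $\tilde\Pi_x$ be $\Pi_x$ times a fixed smooth compactly supported function that equals one near $I$. From the data on $J_2$ compute $\hat\mu_r(x)=T_1^{-1}\int_{J_2}\varphi_r(x-X_t)dt$, with the kernel periodised, and
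\[
\hat\Psi^{(2)}=\int_{\T^d}\tilde\Pi_x(\hat\mu_r(x))dx+\sum_p\hat\Delta_p(a_p),
\]
where Proposition \ref{bias} is extended to bounded $a$ by scaling. The error $\hat\Psi^{(2)}-\Psi(b)$ equals
\[
\int\big[\tilde\Pi_x(\hat\mu_r)-\Pi_x(\mu_r)\big]+\sum_p\Big[\hat\Delta_p(a_p)-\int a_p(\mu^p-\mu_r^p)\Big]+\int\big[\Pi_x(\mu)-\Phi(x,\mu)\big].
\]
We bound the three terms in $L^1(P_b)$, conditioning on $J_1$ where necessary. The third is $O(T^{-\gamma(s+1)/(2s+d)})$ by \eqref{pilotrate} and \eqref{taylor}. The second is $O(T^{-1/2-c})$ by Proposition \ref{bias}. Since $\tilde\Pi_x''$ is bounded, the first is
\[
\frac1{T_1}\int_{J_2}\bar f(X_t)dt+O(\|\hat\mu_r-\mu_r\|_2^2),\qquad f=\varphi_r*\big(x\mapsto\Pi_x'(\mu_r(x))\big),
\]
and $E_b\|\hat\mu_r-\mu_r\|_2^2\lesssim r^{-d}/T\lesssim T^{-3/4}$ by \eqref{var}. The function $g_b$ is H\"older continuous, uniformly in $b$. Thus Lemma \ref{mean} and \eqref{taylor} give
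\[
\|f-g_b\|_2\lesssim r^c+\big\||\mu-\tilde\mu|^{\gamma-1}\big\|_2 .
\]
By \eqref{var} and \eqref{pilotrate}, replacing $f$ by $g_b$ costs $O(T^{-1/2-c})$.

Now define $\hat\Psi^{(1)}$ by exchanging $J_1$ and $J_2$, and put $\hat\Psi_T=(\hat\Psi^{(1)}+\hat\Psi^{(2)})/2$. By \eqref{poisson}, the averages of $\bar g_b(X_t)$ over $J_1\cup J_2$ and over $[0,T]$ differ by $O(T^{-3/4})$ in $L^1(P_b)$, and the latter average is $O(T^{-1/2})$. This proves both assertions. \qed

\subsection{Proof of Corollary \ref{clt}}

By Theorem \ref{main} and \eqref{poisson}, uniformly in $b$,
\[
\sqrt T(\hat\Psi_T-\Psi(b))=T^{-1/2}\int_0^T\nabla w_{g_b}(X_t)\cdot dW_t+o_{P_b}(1).
\]
Applying \eqref{poisson} to the bounded function $|\nabla w_{g_b}|^2$ shows that the quadratic variation of this martingale is $\sigma_b^2+O_{P_b}(T^{-1/2})$. The martingale central limit theorem, applied along arbitrary sequences $b_T$ for which $\sigma_{b_T}$ converges, gives the uniform limit.

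For smooth periodic $h$, Girsanov's theorem and the same argument show that the submodel $b+h/\sqrt T$ is locally asymptotically normal. Its score is $T^{-1/2}\int_0^Th(X_t)\cdot dW_t$ and its information is $\int|h|^2\mu_b$, as in \cite{NR20}. For bounded $f$, the identity $\int(L_{b+h}w_f)\mu_{b+h}=0$ reads
\[
\int f(\mu_{b+h}-\mu_b)=\int h\cdot\nabla w_f\;\mu_{b+h}.
\]
Hence $\|\mu_{b+h}-\mu_b\|_{L^1}\lesssim\|h\|_\infty$. By equicontinuity, $\mu_{b+h}\to\mu_b$ uniformly as $\|h\|_\infty\to0$. Therefore
\begin{equation}\label{deriv}
\Psi(b+h)-\Psi(b)=\int h\cdot\nabla w_{g_b}\;\mu_b+o(\|h\|_\infty).
\end{equation}
Smooth fields are dense in $L^2(\mu_b)$, so the information bound is $\sigma_b^2$ \cite[Chapter 25]{vdV98}.

Finally, split $J_2$ into $K=\lfloor\sqrt T\rfloor$ batches of length $T_1/K$. Let $V(f)$ be the empirical standard deviation of the $K$ numbers $(K/T_1)^{1/2}\int_{\rm batch}f(X_t)dt$, and put $\hat\sigma_T=V(\partial_v\Phi(\cdot,\tilde\mu))$. The map $V$ is a seminorm, and $E_bV(f)^2\lesssim\|f\|_2^2$ by \eqref{var}. So $\hat\sigma_T-V(g_b)\to0$ by \eqref{pilotrate}. By \eqref{poisson}, the numbers defining $V(\bar g_b)=V(g_b)$ are, up to $o(1)$, martingale differences with bounded fourth moments and conditional variances $\sigma_b^2+o(1)$. Chebyshev's inequality gives $V(g_b)-\sigma_b\to0$ in probability, uniformly in $b$. \qed

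\section{Multiscale estimators for polynomials in the drift}\label{sec:local}

This section proves Theorem \ref{local}. Constants depend only on $d,n,A$, the number $\eps$ is small, and degrees are at most $n$. We drop $z$ from the notation for expectations. A quantity is \emph{negligible} if it is bounded by $\Lambda^C\eps^{n+1}$, uniformly over $\|h\|_\infty\le\eps$. On $\BB(\Lambda^C)^m$, both $1/\rho_m$ and the integral of $\rho_m$ are bounded by a power of $\Lambda$. In particular $\|k\|_{L^1}\le\Lambda^C\|k\|_z$ for kernels supported there.

Suppose the paths have duration $t_*\le\Lambda^C$. Run them one after the other to form a single process $(Y_t:0\le t\le nt_*)$, which under $P_0$ is driven by a Brownian motion $W$ between its deterministic restarts. For a finite linear combination $f$ of $j$-fold tensor products of bounded fields, define
\[
I_j(f)_t=\int_{t_1<\dots<t_j<t}\langle f(Y_{t_1},\dots,Y_{t_j}),dW_{t_1}\otimes\dots\otimes dW_{t_j}\rangle,\qquad I_j(f)=I_j(f)_{nt_*}.
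\]
The Girsanov density $Z_h=dP_h/dP_0$ satisfies, for $\|h\|_\infty\le\eps$ and each fixed $q$,
\begin{equation}\label{chaos}
Z_h=\sum_{j\ge0}I_j(h^{\otimes j}),\qquad E_0I_j(h^{\otimes j})^2\le\frac{(nt_*\eps^2)^j}{j!},\qquad\|Z_h-1\|_{L^q(P_0)}\le\Lambda^C\eps .
\end{equation}
We first construct a statistic whose expansion under \eqref{chaos} begins with a prescribed polynomial. We then show that the later terms are again admissible, so that they can be removed in turn.

\subsection{Itineraries and the weight $\rho_m$}

Call the starting points $z_i$ \emph{roots}, and the indices $1,\dots,m$ \emph{slots}. Slot $l$ has a position $y_l$ and a duration $\tau_l\ge0$. A root has position $z_i$ and duration $0$. For two such nodes put
\[
D(i,l)=|y_i-y_l|+\sqrt{\tau_i}+\sqrt{\tau_l},
\]
which satisfies the triangle inequality. Define
\[
\rho^\tau_m(y)=\prod_{l=1}^m\sum_{i\prec l}D(i,l)^{2-d}\le\rho_m(y),
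\]
where $i\prec l$ ranges over the roots and the slots $1,\dots,l-1$. If all $\tau_l=0$, then $\rho^\tau_m=\rho_m$.

An \emph{itinerary} $\pi$ arranges the slots in $n$ ordered, possibly empty, lists, one following each root. We write $\pi(l)$ for the node preceding $l$, and define the weight $w(\pi)=\prod_lD(\pi(l),l)^{2-d}$.

\begin{lemma}\label{weights}
(i) We have $\rho_m^\tau\simeq\max_\pi w(\pi)$. In particular, relabelling the slots changes $\rho^\tau_m$ by at most a constant factor.

(ii) Suppose that $\tau_l>0$ and $0\le\phi_l(u)\lesssim\tau_l^{-d/2}e^{-c|u|^2/\tau_l}$, and let $\phi=\phi_1\otimes\dots\otimes\phi_m$. Then $\phi*\rho_m\lesssim\rho_m^\tau$, and $\int|\phi*k|^2/\rho^\tau_m\lesssim\|k\|_z^2$ for every kernel $k$ of degree $m$.
\end{lemma}

\begin{proof}
(i) We use induction on $m$. Let $i_*\prec m$ minimise $D(i,m)$, with minimum $D_*$. The last factor of $\rho_m^\tau$ is comparable to $D_*^{2-d}$.

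Delete $m$ from an itinerary. If $m$ was last in its list, this removes a factor of at most $D_*^{2-d}$. If it stood between $i$ and $i'$, then $D(i,m)D(m,i')\ge D_*D(i,i')/2$. This proves $\max_\pi w(\pi)\lesssim\rho_m^\tau$.

Conversely, take an itinerary of the first $m-1$ slots. Starting at $i_*$, follow its list up to the first node $i$ that either is last or has a successor $i'$ with $D(i,i')>D_*$. Then $D(i,m)\le mD_*$, and in the second case also $D(m,i')\le(m+1)D(i,i')$. Inserting $m$ after $i$ therefore multiplies the weight by at least $cD_*^{2-d}$.

(ii) By (i) we may assume $\tau_1\le\dots\le\tau_m$. In $\int\phi(u)\rho_m(y-u)du$, only the last factor of $\rho_m$ involves $u_m$. Its integral against $\phi_m$ is at most a constant times
\[
\sum_{i\prec m}(|y_m-y_i+u_i|+\sqrt{\tau_m})^{2-d}\lesssim\prod_{l<m}\Big(1+\frac{|u_l|}{\sqrt{\tau_l}}\Big)^{d-2}\sum_{i\prec m}D(i,m)^{2-d},
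\]
where $u_i=0$ for roots. The polynomial factors are absorbed into the Gaussian bounds on the remaining $\phi_l$. Continuing with $u_{m-1},\dots,u_1$ gives the first claim. The second follows from $|\phi*k|^2\le(\phi*\rho_m)\,\big(\phi*(|k|^2/\rho_m)\big)$.
\end{proof}

\subsection{A statistic with prescribed leading term}

\begin{proposition}\label{leading}
Let $k$ be an $A$-admissible kernel of degree $m$, and let $\delta$ be a power of $1/2$ with $\delta\simeq\eps^{2(A+n+1)}$. There is a function $F$ of the values of the paths at the times $\delta\mathbb N_0\cap[0,\Lambda^C]$ such that $E_0F^2\le\Lambda^C$ and, for all $\|h\|_\infty\le\eps$,
\[
E_0[FI_j(h^{\otimes j})]=0\quad(j<m),\qquad E_0[FI_m(h^{\otimes m})]-k[h]\ \text{ is negligible.}
\]
\end{proposition}

\begin{proof}
\emph{Step 1: decomposition into scales.} Let $M_\tau=\tau^{-1}\int_0^\tau G_tdt$. We introduce $O(\Lambda)$ \emph{types}, each with a duration $\tau$ and two convolution kernels $\psi,\phi$. For each $\tau\in\{1,1/2,\dots,2\delta\}$ there is a \emph{fine} type, with
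\[
\psi=M_{\tau/2}-M_\tau,\qquad\phi=\sum_{i=0}^dM_{\tau/2}^{*i}*M_\tau^{*(d-i)} .
\]
There is also one \emph{coarse} type, with $\tau=1$, $\psi=M_1$ and $\phi=M_1^{*d}$. The sum of $\phi*\psi$ over all types telescopes to $M_\delta^{*(d+1)}$.

Each summand of $\phi$ is an average of $G_t$ over $t\le d\tau$, with mixing density at most $Ct^{d-1}\tau^{-d}$. So $\phi$ satisfies the bound in Lemma \ref{weights}(ii).

We have $|k[M_\delta^{*(d+1)}*h]-k[h]|\lesssim\sqrt\delta\,\|\nabla k\|_{L^1}$, which is negligible. Thus, up to a negligible error, $k[h]$ is the sum over the $O(\Lambda^m)$ assignments of types to slots of
\begin{equation}\label{piece}
\int\Big\langle K(y),\bigotimes_{l=1}^m(\psi_l*h)(y_l)\Big\rangle dy,\qquad K=(\phi_1\otimes\dots\otimes\phi_m)*k .
\end{equation}
Let $L=\lceil2\Lambda^A\rceil$. The $L^1$-mass of $K$ outside $\BB(L)^m$ is at most $\Lambda^Ce^{-c\Lambda^2}$, so we may restrict $K$ to $\BB(L)^m$.

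\emph{Step 2: choice of the itinerary.} Fix an assignment of types. Call an itinerary \emph{good} if no coarse slot has a successor. We claim that on $\BB(L)^m$,
\begin{equation}\label{good}
\rho_m^\tau\le\Lambda^C\max_{\pi\text{ good}}w(\pi).
\end{equation}
Indeed, label the coarse slots last. Their factors in $\rho_m^\tau$ are bounded, because $D\ge1$ for them. By Lemma \ref{weights}(i), the product of the other factors is comparable to the weight of an itinerary of the fine slots. There are at most $n$ coarse slots, so we can append each to a different list. Each of them multiplies the weight by at least $(2L+2)^{2-d}$. This proves \eqref{good}.

Partition $\BB(L)^m$ according to which good itinerary has the largest weight, and split $K$ accordingly. By \eqref{good} and Lemma \ref{weights}(ii), it now suffices to treat \eqref{piece} for one good itinerary $\pi$ and one kernel $K$, supported in $\BB(L)^m$, with
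\begin{equation}\label{Kbound}
\int|K(y)|^2\prod_{l=1}^mD(\pi(l),l)^{d-2}dy\le\Lambda^C .
\end{equation}
The final statistic is the sum of the $O(\Lambda^m)$ statistics obtained in this way.

\emph{Step 3: definition.} Let $\mathbf j=(j_1,\dots,j_m)$ with $1\le j_l\le L^2/\tau_l$. We give each slot a time interval $A_l$ of length $\tau_l$ on the path of its list. It begins $j_l\tau_l$ time units after the end of $A_{\pi(l)}$, where the interval of a root is $\{0\}$. Let
\begin{itemize}
\item $y_l$ be the position of the path at the beginning of $A_l$;
\item $\zeta_l$ be its increment over $A_l$, with $\zeta=0$ for roots;
\item $u_l=y_l-y_{\pi(l)}-\zeta_{\pi(l)}$ be its increment over the waiting time before $A_l$.
\end{itemize}
For a fine slot let $\xi_l$ be the increment over the first half of $A_l$ minus the increment over the second half. For a coarse slot let $\xi_l=\zeta_l$. Put
\[
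H_\tau=\tau\sum_{j=1}^{L^2/\tau}G_{j\tau},\qquad F_{\mathbf j}=\frac{\langle K(y_1,\dots,y_m),\xi_1\otimes\dots\otimes\xi_m\rangle}{\prod_lH_{\tau_l}(u_l)},\qquad F=\sum_{\mathbf j}F_{\mathbf j}.
\]
All times involved lie in $\delta\mathbb N_0\cap[0,m(L^2+1)]$.

Under $P_0$ we have $\xi_l\sim N(0,\tau_lI_d)$. For a fine slot, $\xi_l$ is a function of the Brownian bridge on $A_l$, so it is independent of the paths outside the interior of $A_l$. For a coarse slot, $\xi_l$ is independent of the other paths and of its own path before $A_l$, and nothing after $A_l$ is used.

\emph{Step 4: the second moment.} Let $t=\min\{(|u|+\sqrt\tau)^2,L^2\}$. At least $t/(4\tau)$ values of $j$ satisfy $t/2\le j\tau\le t$. Keeping only these terms gives
\begin{equation}\label{Hlow}
H_\tau(u)\gtrsim(|u|+\sqrt\tau)^{2-d}e^{-|u|^2/L^2}.
\end{equation}
Integrating out the $\xi_l$ in $F_{\mathbf j}^2$ turns the squared numerator into $|K(y)|^2\prod_l\tau_l$. Given the $\zeta$'s, the vector $y$ has density $\prod_lG_{j_l\tau_l}(u_l)$. Each node has at most one successor, so each $\zeta$ occurs in at most one $u_l$. Therefore
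\[
\sum_{\mathbf j}E_0F_{\mathbf j}^2=\int|K(y)|^2\prod_lE\Big[\frac1{H_{\tau_l}(y_l-y_{\pi(l)}-\zeta_{\pi(l)})}\Big]dy .
\]
Here $|y_l-y_{\pi(l)}|\le2L$ and $\zeta_{\pi(l)}\sim N(0,\tau_{\pi(l)}I_d)$ with $\tau_{\pi(l)}\le1$. By \eqref{Hlow} the $l$-th expectation is $O(D(\pi(l),l)^{d-2})$. By \eqref{Kbound} the sum is at most $\Lambda^C$.

Now let $\mathbf j\ne\mathbf j'$ agree in all coarse slots. Take a list in which they differ and its first slot $l$ with $j_l\neq j_l'$, say $j_l<j_l'$. This slot is fine. Its interval $A_l$ for $\mathbf j$ lies inside the waiting time before slot $l$ for $\mathbf j'$. So $F_{\mathbf j'}$ does not depend on the bridge on $A_l$, while $F_{\mathbf j}$ depends on it only through $\xi_l$, and linearly. Hence $E_0F_{\mathbf j}F_{\mathbf j'}=0$. There are at most $L^{2m}$ choices for the coarse indices, and so
\[
E_0F^2\le L^{2m}\sum_{\mathbf j}E_0F_{\mathbf j}^2\le\Lambda^C .
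\]

\emph{Step 5: the leading term.} By \eqref{chaos}, $E_0[F_{\mathbf j}I_j(h^{\otimes j})]$ is the coefficient of $\theta^j$ in $E_0[F_{\mathbf j}Z_{\theta h}]$. By the martingale property we may stop the density on each path at the end of its last interval. It then factorises as $Z'\prod_lZ^{(l)}$, where $Z^{(l)}$ comes from $A_l$ and $Z'$ from the waiting times.

Write $Z^{(l)}=1+(Z^{(l)}-1)$ and expand the product. A term that lacks the factor $Z^{(l)}-1$ has mean zero, because $\xi_l$ is centred and independent of everything else in it. Consequently
\[
E_0[F_{\mathbf j}Z_{\theta h}]=\theta^mE_0\Big[F_{\mathbf j}\prod_lS_l\Big]+O(\theta^{m+1}),\qquad S_l=\int_{A_l}h(\omega)\cdot d\omega ,
\]
where $\omega$ denotes the path carrying slot $l$. So the coefficients of order below $m$ vanish.

Define the vector measure $q_l(y,d\zeta)=E_0[\xi_lS_l;\ \zeta_l\in d\zeta\,|\,y_l=y]$, which does not depend on $\mathbf j$. By the It\^o isometry its total mass is $\tau_l(\psi_l*h)(y)$. For a fine slot this is the identity
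\[
\int_0^{\tau/2}G_tdt-\int_{\tau/2}^\tau G_tdt=\tau(M_{\tau/2}-M_\tau),
\]
and for a coarse slot it is the definition of $M_1$. The Markov property gives
\[
E_0\Big[F_{\mathbf j}\prod_lS_l\Big]=\iint\Big\langle K(y),\bigotimes_lq_l(y_l,d\zeta_l)\Big\rangle\prod_l\frac{G_{j_l\tau_l}(u_l)}{H_{\tau_l}(u_l)}\,dy .
\]
The sum over $\mathbf j$ of the last product is $\prod_l\tau_l^{-1}$, whatever the values of the $\zeta_l$. Integrating these out yields exactly \eqref{piece}.
\end{proof}

\subsection{A Bessel inequality for iterated integrals}

\begin{lemma}\label{bessel}
Fix $A'$. Let $t_*,L'\le\Lambda^{A'}$, $\eps^{A'}\le\eta\le1$ and $j\le n$. Let $f$ be a finite linear combination of $j$-fold tensor products of bounded fields supported in $\BB(L')$, and put $f_\eta=\varphi_\eta^{\otimes j}*f$. Then, with $C$ depending also on $A'$,
\[
E_0I_j(f_\eta)^2\le\Lambda^C\int|f|^2\rho_j .
\]
\end{lemma}

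\begin{proof}
Let $M$ be a continuous martingale starting at zero with $EM_t^4+E\langle M\rangle_t^2\le\eps^{-C_0}$. We first show that for every $q$ there is $C=C(q,C_0)$ with
\begin{equation}\label{selfn}
E\big(M_t^2-C\Lambda\langle M\rangle_t\big)_+\le\eps^q .
\end{equation}
Put $\kappa=\eps^{q'}$. Integrating the supermartingales $\exp(\theta M-\theta^2\langle M\rangle/2)$ over $\theta\sim N(0,1/\kappa)$ gives
\[
E\Big[(1+\langle M\rangle_t/\kappa)^{-1/2}\exp\frac{M_t^2}{2(\kappa+\langle M\rangle_t)}\Big]\le1 .
\]
Distinguishing whether or not $\langle M\rangle_t\le1/\kappa$, we see that the event $M_t^2>4q'\Lambda(\kappa+\langle M\rangle_t)$ has probability at most $2\eps^{q'}+\eps^{2q'-C_0}$. For large $q'$, \eqref{selfn} follows by the Cauchy--Schwarz inequality.

Now take $M=I_j(f_\eta)$. Let $f^y=f(\cdot,y)$ be obtained by freezing the last argument, with the last tensor index treated componentwise. By Jensen's inequality,
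\begin{equation}\label{qv}
\langle M\rangle_t\le\int_0^t\int\varphi_\eta(Y_u-y)\,|I_{j-1}(f^y_\eta)_u|^2\,dy\,du .
\end{equation}
The Burkholder--Davis--Gundy and Minkowski inequalities give, by induction on $j$,
\[
\|M_t\|_{L^4(P_0)}^2\lesssim\|\langle M\rangle_t\|_{L^2(P_0)}\lesssim(nt_*\|\varphi_\eta\|_\infty)^j\|f\|_2^2 .
\]
So \eqref{selfn} applies to $M/\|f\|_2$. Put
\[
O_j(f)_t=\int_{t_1<\dots<t_j<t}(\varphi_\eta^{\otimes j}*|f|^2)(Y_{t_1},\dots,Y_{t_j})\,dt_1\cdots dt_j .
\]
We claim that for every $q$ there is $C$ such that, for all $f$ and $t\le nt_*$,
\begin{equation}\label{claim}
E_0\big(I_j(f_\eta)_t^2-C\Lambda^jO_j(f)_t\big)_+\le\eps^q\|f\|_2^2 .
\end{equation}
This is trivial for $j=0$. Suppose it holds for $j-1$, and insert it with exponent $q'$ in \eqref{qv}. Then $\langle M\rangle_t$ is at most $C\Lambda^{j-1}O_j(f)_t$ plus a nonnegative variable of mean at most $nt_*\|\varphi_\eta\|_\infty\eps^{q'}\|f\|_2^2$. Taking $q'$ large and using \eqref{selfn} proves \eqref{claim} for $j$.

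Finally, $\int_0^\infty G_t(u)dt$ is a multiple of $|u|^{2-d}$. The Markov property and Lemma \ref{weights} therefore give
\[
E_0O_j(f)_{nt_*}\lesssim\int(\varphi_\eta^{\otimes j}*|f|^2)\rho_j\lesssim\int|f|^2\rho_j .
\]
Since $\|f\|_2^2\le\Lambda^C\int|f|^2\rho_j$, the lemma follows from \eqref{claim}.
\end{proof}

\subsection{Proof of Theorem \ref{local}}

\begin{lemma}\label{step}
Let $k$ and $F$ be as in Proposition \ref{leading}. There are $C$-admissible kernels $k_j$ of degrees $j=m+1,\dots,n$ such that $E_hF-k[h]-\sum_{j=m+1}^nk_j[h]$ is negligible.
\end{lemma}

\begin{proof}
Let $t_*\le\Lambda^C$ be the duration used by $F$. Put
\[
\eta=\delta^3\eps^{6n+6},\qquad L'=\Lambda^A+1+t_*+\Lambda\sqrt{t_*},\qquad h'=\varphi_\eta*\varphi_\eta*h,\qquad\tilde h=\varphi_\eta*\big(1_{\BB(L')}\,(\varphi_\eta*h)\big).
\]
We first replace $h$ by $\tilde h$. Apply Lemma \ref{weak} to each of the at most $nt_*/\delta$ transitions on the time grid. It shows that the laws of the grid values under $P_h$ and $P_{h'}$ are within total variation distance $Ct_*\delta^{-5/4}\sqrt\eta$. The fields $h'$ and $\tilde h$ agree on $\BB(L'-1)$, and a path leaves this ball before time $t_*$ with probability $O(e^{-c\Lambda^2})$.

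Hence the difference of the $P_0$-densities of the grid values under $P_h$ and $P_{\tilde h}$ has $L^1(P_0)$-norm at most $\Lambda^C\eps^{3n+3}$. Its $L^4(P_0)$-norm is bounded, by \eqref{chaos}. Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and $F$ depends only on the grid values, $E_hF-E_{\tilde h}F$ is negligible.

Next expand $E_{\tilde h}F$ by \eqref{chaos}. The terms with $j>n$ have a negligible sum, and those with $j<m$ vanish. The term $j=m$ differs negligibly from $k[\tilde h]=k[h']$, and $|k[h']-k[h]|\lesssim\eta\|\nabla k\|_{L^1}$ is negligible too.

For $m<j\le n$, Lemma \ref{bessel} shows that $f\mapsto E_0[FI_j(f_\eta)]$ extends to a linear functional of norm at most $\Lambda^C$ on $L^2(\BB(L')^j,\rho_j)$. By the Riesz representation theorem it equals $\int\langle k_j^0,f\rangle$ for a kernel $k^0_j$ supported in $\BB(L')^j$ with $\|k_j^0\|_z\le\Lambda^C$. Taking $f=(1_{\BB(L')}(\varphi_\eta*h))^{\otimes j}$ gives
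\[
E_0[FI_j(\tilde h^{\otimes j})]=k_j[h],\qquad k_j=\varphi_\eta^{\otimes j}*k_j^0 .
\]
By Lemma \ref{weights}(ii), $\|k_j\|_z\lesssim\|k_j^0\|_z$. Also $\|\nabla k_j\|_{L^1}\lesssim\eta^{-1}\|k^0_j\|_{L^1}$. So $k_j$ is $C$-admissible.
\end{proof}

We now show by downward induction on $m$ that, for every $A$ and every $A$-admissible kernel $k$ of degree $m$, there is a statistic $F$ of duration at most $\Lambda^C$ such that $E_0F^2\le\Lambda^C$ and $E_hF-k[h]$ is negligible. For $m=n$ this is Lemma \ref{step}. For $m<n$, take the statistic in that lemma and subtract the statistics that the induction hypothesis provides for $k_{m+1},\dots,k_n$. The number of steps is bounded in terms of $n$. Summing over the $n$ kernels of the theorem gives a statistic $F$ with negligible bias and $E_0F^2\le\Lambda^C$.

It remains to truncate. Let $\tilde F=F1\{|F|\le\eps^{-2n-2}\}$. Then
\[
|E_h(F-\tilde F)|\le\|F\|_{L^2(P_0)}\|Z_h\|_{L^4(P_0)}P_0(|F|>\eps^{-2n-2})^{1/4},
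\]
which is negligible by Markov's inequality. Distinguishing whether or not $Z_h\le2$ and using \eqref{chaos},
\[
E_h\tilde F^2\le2E_0F^2+2\eps^{-4n-4}E_0|Z_h-1|^{4n+4}\le\Lambda^C .
\]
All steps are Borel in $z$ and in the kernels, viewed as elements of $L^1$. For the Riesz representers this follows by expanding them in the Gram--Schmidt orthonormalisation of a fixed countable dense family. Thus $\tilde F$ has all the properties claimed. \qed

\section{Proofs for Section \ref{sec:lowres}}

We use the method of two fuzzy hypotheses \cite[Section 2.7.4]{T09}. Suppose that two priors on $\Sigma_s(B)$ induce laws $\bar P_0,\bar P_1$ of the data whose total variation distance is at most $1/2$. Suppose also that, with prior probabilities tending to one, the functional lies in two intervals a distance $\beta_T$ apart. Then the minimax risk is at least $c\beta_T$.

In this section $r$ is a new parameter with $1/r$ an even integer, and $Q=x_Q+r[0,1)^d$ are the corresponding cubes. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$. For $\theta=(\theta_Q)$ with $|\theta_Q|\le1$ put
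\[
a=c_0r^{s+1},\qquad V_Q=a\chi((\cdot-x_Q)/r),\qquad V_\theta=\sum_Q\theta_QV_Q,\qquad b_\theta=\tfrac12\nabla V_\theta .
\]
For small $c_0$ we have $b_\theta\in\Sigma_s(B)$. The invariant density is proportional to $e^{V_\theta}$, and so
\begin{equation}\label{muth}
\mu_{b_\theta}=1+V_\theta+O(a^2).
\end{equation}
The likelihood with respect to Wiener measure is $\prod_Q\exp(\theta_QS_Q(T)-\theta_Q^2A_Q(T)/2)$, where
\[
S_Q(t)=\frac12\int_0^t\nabla V_Q(X_u)\cdot dX_u,\qquad A_Q(t)=\frac14\int_0^t|\nabla V_Q(X_u)|^2du .
\]
Under $P_{b_\theta}$, the process $S_Q-\theta_QA_Q$ is a martingale with quadratic variation $A_Q$. By \eqref{heat}, for every starting point,
\begin{equation}\label{alpha}
E_{b_\theta}A_Q(T)\le\alpha:=Cc_0^2r^{2s}(r^2+Tr^d).
\end{equation}
The Markov property then gives $EA_Q(T)^j\le j!\,\alpha^{j-1}EA_Q(T)$, and hence $Ee^{A_Q(T)/(2\alpha)}\le2$.

\subsection{Proof of Theorem \ref{lower}}

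For the term $T^{-1/2}$, take a small nonzero smooth gradient field $b$. Then $g_b$ is not constant, so the derivative in \eqref{deriv} is nonzero in some smooth direction $h$. The Kullback--Leibler divergence between the laws for $b$ and $b+h/\sqrt T$ is at most $\|h\|_\infty^2/2$. For small $h$ these two points give the bound.

For the second term let $r\simeq(T\log^3T)^{-1/(2s+d)}$ and $N=\lceil4\log T\rceil$. Choose $\chi$ such that the numbers $c_\pm=\int(\pm\chi)_+^\gamma$ differ. This is possible because $\gamma>1$: take two disjoint bumps with opposite masses and different widths. By \eqref{muth},
\begin{equation}\label{Psith}
\Psi(b_\theta)=a^\gamma\Big(r^d\sum_Qf(\theta_Q)+O(a)\Big),\qquad f(t)=c_+t_+^\gamma+c_-(-t)_+^\gamma .
\end{equation}

Let $e_N$ be the error of best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree $N$, and let $j=\lceil\gamma\rceil+1$. As $f$ is continuous and not a polynomial, one of its $j$-th finite differences is nonzero. Shrinking the nodes of this difference towards $0$ by a factor $t$ multiplies it by $t^\gamma$. Markov's inequality for derivatives, applied to the best approximant, then gives $t^\gamma\lesssim e_N+t^jN^{2j}$ for small $t$. Choosing $t=cN^{-2j}$ yields $e_N\gtrsim N^{-2j\gamma}$.

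By the Hahn--Banach theorem there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $N$ moments and $\int f\,d(\pi_1-\pi_0)=2e_N$, see \cite{LNS99,CL11}. Under prior $i$, draw the $\theta_Q$ independently from $\pi_i$. The average in \eqref{Psith} has variance $O(r^d)$. So the values of $\Psi$ under the two priors are separated by $a^\gamma e_N$ with probability tending to one. This separation has the order claimed.

It remains to compare $\bar P_0$ and $\bar P_1$. Here $\alpha\lesssim(\log T)^{-3}$. The exponential moment bound after \eqref{alpha} shows that $\max_QA_Q(T)\le(\log T)^{-3/2}$ with probability tending to one, uniformly in $\theta$. By the exponential inequality for continuous martingales, the same holds for the event
\[
\Omega=\{|S_Q(T)|\le1,\ A_Q(T)\le1\text{ for all }Q\}.
\]
On $\Omega$ the function $t\mapsto\exp(tS_Q(T)-t^2A_Q(T)/2)$ is bounded by $e^4$ on the complex disc of radius $2$. On $[-1,1]$ it is therefore within $e^42^{-N}$ of a polynomial of degree $N$, and it is at least $e^{-3/2}$. Its integrals under $\pi_0$ and $\pi_1$ thus have ratio $1+O(2^{-N})$. Hence on $\Omega$,
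\[
d\bar P_1/d\bar P_0=1+O(r^{-d}2^{-N})=1+o(1),
\]
and the total variation distance tends to zero. \qed

\subsection{Proof of Theorem \ref{nonlocal}}

Let $r\simeq T^{-2/(4s+d)}$ and write $Q'=Q+e$. Under prior $0$ the $\theta_Q$ are independent uniform signs. Under prior $1$ we have $\theta_{Q'}=\theta_Q$, with independent uniform signs for different pairs. By \eqref{muth} and $\int\mu_{b_\theta}=1$, the functional equals
\[
1+a^2\Big(\|\chi\|_2^2\,r^d\sum_Q\theta_Q\theta_{Q'}+O(a)\Big).
\]
So the two priors separate it by a multiple of $a^2\simeq T^{-4(s+1)/(4s+d)}$.

Apply It\^o's formula to the two mixture likelihoods. It shows that under $\bar P_i$ the process $X$ has drift $\frac12\sum_Qm_Q^i(t)\nabla V_Q(X_t)$, where $m^0_Q=\tanh S_Q$ and $m_Q^1=\tanh(S_Q+S_{Q'})$. Put $U_Q(t)=\sup_{u\le t}S_Q(u)^2$. Then
\[
KL(\bar P_1,\bar P_0)\le\frac12\sup_\theta\sum_QE_{b_\theta}\int_0^TU_{Q'}\,dA_Q=\frac12\sup_\theta\sum_QE_{b_\theta}\int_0^T(A_Q(T)-A_Q(t))\,dU_{Q'}(t).
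\]
The process $U_{Q'}$ increases only while $X_t\in Q'$. By \eqref{heat}, $p_u(x,y)\lesssim1$ for all $u>0$, $x\in Q'$ and $y\in Q$. At such times the conditional expectation of $A_Q(T)-A_Q(t)$ is therefore $O(c_0^2Tr^{2s+d})$.

Since $\alpha\lesssim1$, Doob's inequality and the moment bound after \eqref{alpha} give $EU_{Q'}(T)\lesssim EA_{Q'}(T)$. Moreover $\sum_QA_Q(T)\lesssim c_0^2Tr^{2s}$. Altogether
\[
KL(\bar P_1,\bar P_0)\lesssim c_0^4T^2r^{4s+d}\lesssim c_0^4 .
\]
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. \qed

\section{Appendix: Diffusions with bounded measurable drift}\label{app}

For a drift bounded by $B$, the transition density on $\R^d$ has two-sided Gaussian bounds for $t\le1$, with constants depending only on $d$ and $B$ \cite{A68}. Periodising gives the first part of \eqref{heat} and $c\le p_1\le C$. Doeblin's argument then gives the existence of $\mu_b$, its two-sided bounds and the second part of \eqref{heat}.

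Stationarity implies $\frac12\Delta\mu_b=\dv(b\mu_b)$. Since $b\mu_b$ is bounded, $\mu_b\in B^1_{\infty\infty}$. If $s>0$ and $\mu_b\in B^t_{\infty\infty}$ with $t>0$, then $b\mu_b\in B^{\min(s,t)}_{\infty\infty}$, so $\mu_b\in B^{\min(s,t)+1}_{\infty\infty}$. Iterating gives $\|\mu_b\|_{B^{s+1}_{\infty\infty}}\lesssim1$.

Let $\mathcal P_t^h$ be the semigroup for a bounded drift $h$ on $\R^d$. For $|f|\le1$, the function $u_t=\mathcal P^h_tf$ solves the Duhamel equation
\begin{equation}\label{duhamel}
u_t=G_t*f+\int_0^tG_{t-v}*(h\cdot\nabla u_v)\,dv .
\end{equation}
We have $\|\nabla G_t\|_{L^1}\lesssim t^{-1/2}$ and $\|\nabla G_t(\cdot+y)-\nabla G_t\|_{L^1}\lesssim|y|^{1/2}t^{-3/4}$. Picard iteration therefore gives, for $t\le1$,
\begin{equation}\label{grad}
\|\nabla u_t\|_\infty\lesssim t^{-1/2},\qquad\|\nabla u_t(\cdot+y)-\nabla u_t\|_\infty\lesssim|y|^{1/2}t^{-3/4}.
\end{equation}
By \eqref{heat} and \eqref{grad}, $w_f=\int_0^\infty\mathcal P^b_t\bar f\,dt$ and its gradient are bounded by $C\|f\|_\infty$. It satisfies $\frac12\Delta w_f=-\bar f-b\cdot\nabla w_f$, so $w_f\in W^{2,q}(\T^d)$ for all $q<\infty$. It\^o's formula holds for such functions \cite[Section 2.10]{Kr80}, which gives \eqref{poisson}.

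\begin{lemma}\label{weak}
Let $\|h\|_\infty\le1$, and let $h'$ be the convolution of $h$ with a probability density supported in $\BB(2\eta)$. Then $\|\mathcal P_t^hf-\mathcal P_t^{h'}f\|_\infty\lesssim\sqrt\eta\,t^{-1/4}$ for all $t\le1$ and $|f|\le1$.
\end{lemma}

\begin{proof}
Let $i\in\{0,1\}$. In $\nabla^iG_{t-v}*((h-h')\cdot\nabla u_v)(x)$, move the mollifier from $h$ to the product $\nabla^iG_{t-v}(x-\cdot)\nabla u_v$. By \eqref{grad} the result is at most
\[
C\sqrt\eta\,\big((t-v)^{-3/4}v^{-1/2}+(t-v)^{-1/2}v^{-3/4}\big).
\]
Subtract the equations \eqref{duhamel} for $h$ and $h'$. The $C^1$-norm $\beta_t$ of $\mathcal P_t^hf-\mathcal P_t^{h'}f$ then satisfies
\[
\beta_t\lesssim\sqrt\eta\,t^{-1/4}+\int_0^t(t-v)^{-1/2}\beta_v\,dv .
\]
As $\beta_t\lesssim t^{-1/2}$ is integrable, iterating this inequality proves the claim.
\end{proof}

The rate in the last lemma is well known for other classes of drifts \cite{DR07,S18}. We include a proof that covers $s=0$.

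\begin{lemma}\label{pilot}
From a stationary trajectory of integer length $T_1\simeq T$ one can compute an $I$-valued estimator $\tilde\mu$ that satisfies \eqref{pilotrate} for every $q>0$, uniformly over $\Sigma_s(B)$.
\end{lemma}

\begin{proof}
Let $\varrho=T^{-1/(2s+d)}$, and let $K$ be a smooth compactly supported kernel of order greater than $s+1$. Let $f$ be the periodisation of $\varrho^{-d}K((x-\cdot)/\varrho)$. Define $\tilde\mu(x)$ as the projection of $T_1^{-1}\int_0^{T_1}f(X_t)dt$ onto $I$. The projection can only reduce the error, and the bias before projection is $O(\varrho^{s+1})$.

It suffices to consider integers $q\ge2$. Extend the stationary process to negative times, with natural filtration $(\mathcal F_t)$, and let $\zeta_i=\int_i^{i+1}f(X_t)dt$. By \eqref{heat}, $\int_i^{i+1}|f(X_t)|dt$ has conditional mean $O(\varrho^{2-d})$ given $\mathcal F_i$, and $O(1)$ given $\mathcal F_{i-1}$. The Markov property then gives $E[|\zeta_i|^q\,|\,\mathcal F_{i-1}]\lesssim\varrho^{(2-d)(q-1)}$.

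Apply Rosenthal's martingale inequality \cite[Theorem 2.12]{HH80} to $\zeta_i-E[\zeta_i|\mathcal F_{i-1}]$, separately for even and odd $i$. The $q$-th absolute moment of their sum is at most a constant times
\[
(T\varrho^{2-d})^{q/2}+T\varrho^{(2-d)(q-1)}\lesssim(T\varrho^{2-d})^{q/2}.
\]
The variables $E[\zeta_i|\mathcal F_{i-1}]$ are values of a bounded function at $X_{i-1}$. By \eqref{heat} and the discrete Poisson equation, their centred sum is a martingale with bounded increments plus a bounded term. Its $q$-th absolute moment is therefore $O(T^{q/2})$. Since $\varrho^{2-d}/T=\varrho^{2s+2}$, the lemma follows.
\end{proof}

\end{document}
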